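# Closed Classes in Which the Typical Code Is MDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a large field, almost all linear codes of length $n$ and cardinality $q^k$ are MDS, while almost no unrestricted code is. We ask which other classes of codes behave like the linear ones. Let $2\le k<n$, and consider a class of codes over an unstructured alphabet of size $q$ that is closed under coordinate permutations, direct sums, intersections, puncturing and shortening. We prove that if a proportion $\delta>0$ of its codes of length $n$ and cardinality $q^k$ are MDS, then each of these MDS codes is a union of at most $1/\delta$ cosets of an additive code. One coset suffices if $\delta$ exceeds a constant that is at most $1/4$ and is doubly exponentially small in $k$. We also determine the alphabet sizes for which $\delta$ can tend to $1$, and the unique optimal class for them. Finally, even without shortening, $\delta>1-1/(\sqrt q+1)$ forces the MDS codes to come from a field or, for $k=2$, from a nearfield.

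## 1. Introduction

The minimum distance of a random code depends on the class from which it is drawn. For fixed $2\le k<n$, the proportion of MDS codes among the linear $[n,k]_q$ codes tends to $1$ with $q$. Gruica and Ravagnani [10] showed that among all codes of length $n$ and cardinality $q^k$ it tends to $0$. Later work treats codes that are linear over a subfield [9], free modules over chain rings [4], and linear codes of growing length [1]. Each of these papers chooses an algebraic structure first and then computes a density.

**Remark 1.1.** As observed in [10], the abundance of linear MDS codes is not explained by most pairs of words being far apart. This leaves open whether linearity is the only mechanism that makes MDS codes typical.

In this paper we start from the density and recover the structure. We call a class of codes *closed* if it is stable under coordinate permutations, direct sums, intersections, puncturing, and shortening at any symbol. The class of all codes is closed, and so is that of the cosets of linear codes. Let $\delta$ be the proportion of MDS codes among the members of length $n$ and cardinality $q^k$ of a closed class.

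Our main result, Theorem 4.8, says that each of these MDS codes is a union of at most $1/\delta$ cosets of an additive code, over an abelian group acting freely on the alphabet. If $\delta$ exceeds an explicit constant of the form
$$2^{-2^k+O(k)},$$
then the alphabet itself is an abelian group, and every MDS code in the class, of any length, is a single coset. The constant is $1/4$ for $k=2$, $1/50$ for $k=3$, and below $1/9000$ for $k=4$. For $n=k+1$ it is optimal up to a factor $2^{O(k^2)}$.

We then maximize $\delta$ over all closed classes. The relevant parameter is
$$\sigma(q)=\sum_{P}\frac1P,$$
where $P$ runs over the maximal prime powers dividing $q$. The maximum tends to $1$ if and only if $\sigma(q)\to0$. For small $\sigma(q)$ it is attained only by the cosets of linear codes over $\prod_P\mathbb F_P$.

In the last part we drop shortening, which lets us treat codes compatible with any operations on the alphabet. The inequality $\delta>1-1/(\sqrt q+1)$ then forces $q$ to be a prime power, and the MDS codes to come from a field or, if $k=2$, from a nearfield.

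The proofs combine counting with universal algebra. The closest structural results we know start from an algebraic hypothesis. Forney [6] showed that non-abelian groups carry no MDS group codes with $2\le k<n$. A finite quasigroup compatible with a Taylor operation comes from an abelian group; see [12, 14]. Our hypothesis is numerical, and we assume no compatible operation. In Section 4 we borrow Fitting's use of idempotent powers, inversion by iteration as in [12], and the operations $x+\gamma y-\gamma z$ from Szendrei's work on reducts of modules [15].

## 2. Preliminaries

Throughout, $A$ is a set of $q\ge2$ symbols and $2\le k<n$ are integers. We do not assume that $q$ is a prime power. A *code* is any subset of some $A^m$, $m\ge1$.

**Definition 2.1.** A set of $j\ge1$ coordinates is an *information set* of a code if the code projects bijectively onto $A^j$ in these coordinates. A code with an information set is *systematic*. It is *MDS* if every set of $j$ coordinates is an information set.

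**Definition 2.2.** A class $\mathfrak C$ of codes over $A$ is *weakly closed* if it is stable under permuting coordinates, direct sums $C\times C'$, intersecting codes of equal length, and puncturing. It is *closed* if it is also stable under the shortenings $C\mapsto\{x\mid(x,a)\in C\}$, for all $a\in A$.

**Definition 2.3.** The *density* of MDS codes in $\mathfrak C$ is
$$\delta(\mathfrak C)=\frac{|\{C\in\mathfrak C\mid C\subseteq A^n,\ |C|=q^k,\ C\text{ is MDS}\}|}{|\{C\in\mathfrak C\mid C\subseteq A^n,\ |C|=q^k\}|},$$
with $0/0=0$.

**Remark 2.4.** The codes preserved by a given set of operations on $A$, applied coordinatewise, form a weakly closed class. It is closed if the operations satisfy $t(x,\dots,x)=x$. For a finite ring $R$, we write $\mathrm{Aff}(R)$ for the closed class consisting of the empty codes and the cosets of submodules of the $R^m$. Its density equals that of the $R$-linear codes, since submodules of equal size have equally many cosets.

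Let $\mu(r,h)$ be the density of MDS codes among the $\mathbb F_r$-linear codes over the alphabet $\mathbb F_r^h$. We need the following form of known bounds.

**Proposition 2.5** (see [9, Corollary 2.4]). We have
$$1-\frac{\binom nk}{r-1}\le\mu(r,h)\le\frac r{r+1},\qquad \mu(r,1)=1-\frac{\binom nk}{r}+O(r^{-2}).$$

*Proof.* Put $Q=r^h$. Let $v$ be the number of non-zero words of weight at most $n-k$, and let $Z$ count the one-dimensional subspaces of a random code that are spanned by such words. The events that two distinct one-dimensional subspaces lie in the code are negatively correlated, so $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$. By the Markov and Cauchy–Schwarz inequalities,
$$1-\mathbb EZ\le\mu(r,h)\le\frac1{1+\mathbb EZ},\qquad\text{where }\ \mathbb EZ=\frac v{r-1}\cdot\frac{Q^k-1}{Q^n-1}.$$
Now use $Q^{n-k}\le v\le\binom nk(Q^{n-k}-1)$ and $v=\binom nkQ^{n-k}(1+O(1/Q))$. ∎

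## 3. Universal Algebra Tools

This section collects standard facts; see [3] for the terminology.

**Definition 3.1.** A *$\mathfrak C$-map* is a map $A^m\to A$ whose graph is in $\mathfrak C$. A *polymorphism* of $\mathfrak C$ is an operation on $A$ that preserves every code in $\mathfrak C$. An operation *commutes* with a map if it preserves its graph.

In a weakly closed class, a systematic code is, up to the order of its coordinates, the graph of a tuple of $\mathfrak C$-maps. A *quasigroup operation* is one that is bijective in each argument when the others are fixed. A *loop* is a binary quasigroup with a neutral element. We write loops additively, although they need not be commutative or associative, and $x\backslash y$ denotes the solution $z$ of $x+z=y$.

**Lemma 3.2.** Let $\mathfrak C$ be weakly closed with $\delta(\mathfrak C)>0$.

1. Every code defined from members of $\mathfrak C$ and equalities by conjunction and existential quantification is in $\mathfrak C$. In particular, the $\mathfrak C$-maps include the projections and are closed under composition.
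2. The $\mathfrak C$-maps include a $k$-ary quasigroup operation $F$ and a *Maltsev operation* $\mathsf m$, meaning that $\mathsf m(x,y,y)=\mathsf m(y,y,x)=x$.
3. If $\mathfrak C$ is closed, then it contains all singletons. The $\mathfrak C$-maps then include the constants and the operations $+$ and $\backslash$ of a loop on $A$.

*Proof.* Puncturing an MDS code gives the graph of some $F$, and then $A$. The formula $\exists u\,(F(u)=x\wedge F(u)=y)$ builds the equality code from the four allowed operations. This proves (1).

Permuting the graph of $F$ shows that solving for an argument of $F$ is a $\mathfrak C$-map. Solve $F(u,y,\dots,y)=x$, $F(u',y,\dots,y)=y$ and $F(u',v,y,\dots,y)=z$, and put $\mathsf m(x,y,z)=F(u,v,y,\dots,y)$. This proves (2).

Shortening the equality code gives the singletons. Fixing $k-2$ arguments of $F$ gives a binary quasigroup $*$. For a fixed $a\in A$, the rule $(x*a)+(a*y)=x*y$ defines the required loop. ∎

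**Theorem 3.3** (see [2, 8]). If $\mathfrak C$ satisfies Lemma 3.2(1), then every non-empty code preserved by all its polymorphisms belongs to $\mathfrak C$.

The next two results are used only in Section 6.

**Theorem 3.4** (McKenzie; see [11, 15]). Let $S$ be a finite simple algebra with $|S|\ge2$ and a Maltsev term operation. Then one of the following holds.

- $S$ is *functionally complete*: every operation on $S$ is a polynomial.
- $S$ is *affine*: it can be identified with some $\mathbb F_r^h$ so that its polynomials are exactly the maps $\sum_i\lambda_ix_i+c$ with $\lambda_i\in\mathrm{Mat}_h(\mathbb F_r)$ and $c\in S$.

**Lemma 3.5** (see [3, §§IV.10–11]). Let $S$ be as above and functionally complete. Let $R$ be a subalgebra of $S^j$ that projects onto every coordinate. If no two coordinates of $R$ are related by an automorphism of $S$, then $R=S^j$.

*Proof.* By induction, $R$ projects onto $S^{j-1}$. By Fleischer's lemma, $R$ is either $S^j$ or the graph of a surjective homomorphism $S^{j-1}\to S$. A majority polynomial makes $S^{j-1}$ congruence distributive, so such a homomorphism is a projection followed by an automorphism. ∎

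## 4. The Typical Code in a Closed Class

We isolate a part of the alphabet on which the class imposes no constraint. This part accounts for all failure of additivity, and it produces many codes that are not MDS.

**Notation 4.1.** In this section $\mathfrak C$ is closed, $\delta(\mathfrak C)>0$, and $(A,+,0)$ is the loop of Lemma 3.2. An element $z$ is *central* if $(x+z)+y=(x+y)+z=x+(y+z)$ for all $x,y$. The central elements form an abelian group, and $A$ can be factored by any of its subgroups.

A polymorphism $t$ satisfies $t(x,\dots,x)=x$ and is a loop homomorphism $A^m\to A$. Hence
$$t(x_1,\dots,x_m)=\alpha_1x_1+\dots+\alpha_mx_m,$$
in any order and bracketing, where $\alpha_jx=t(0,\dots,x,\dots,0)$. We call the endomorphisms $\alpha_j$ the *coefficients* of $t$. Let $\Lambda$ be the set of coefficients of all polymorphisms.

By identifying variables, each $\alpha\in\Lambda$ comes from a binary polymorphism $t_\alpha(x,y)=\alpha x+\bar\alpha y$, where $\alpha x+\bar\alpha x=x$. The polymorphism $t_\alpha(t_\beta(x,y),y)$ shows that $\Lambda$ is closed under composition. We write $\alpha^\omega$ for the positive power of $\alpha$ that equals its own square.

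Finally, $I$ is the set of second coefficients of the ternary polymorphisms $p$ with $p(x,y,y)=x$.

Three facts follow by cancellation. An endomorphism that commutes with $\alpha\in\Lambda$ commutes with $\bar\alpha$. If $\varepsilon=\varepsilon^2\in\Lambda$, then $\varepsilon\bar\varepsilon=\bar\varepsilon\varepsilon=0$. An endomorphism with trivial kernel is bijective.

**Lemma 4.2.**

1. Each $\gamma\in I$ takes central values, and the corresponding polymorphism is $x+\gamma y-\gamma z$. The set $I$ is closed under sums and under composition with $\Lambda$ on either side.
2. If $\alpha,\beta$ are the coefficients of two different variables of a polymorphism, then $\alpha^\omega\beta\in I$.
3. Every nilpotent element of $\Lambda$ is in $I$.

*Proof.* (1) Since $p(x,y,0)=x+\gamma y$ is a homomorphism,
$$(x+\gamma y)+(x'+\gamma y')=(x+x')+\gamma(y+y').$$
Setting $y'=0$ and then $y=0$ gives centrality. The third coefficient is $-\gamma$ because $p(0,y,y)=0$. The closure properties are witnessed by $p'(p(x,y,z),y,z)$, $t_\alpha(p(x,y,z),x)$ and $p(x,t_\alpha(y,z),z)$.

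(2) We may assume that the polymorphism $t$ is ternary, with first coefficients $\alpha,\beta$. Let $\varepsilon=\alpha^\omega$ and $t'(x,y,z)=t_\varepsilon(t(x,y,z),x)$. The first two coefficients of $t'$ are $\varphi=\varepsilon\alpha+\bar\varepsilon$ and $\varepsilon\beta$.

If $\varphi x=0$, applying $\varepsilon$ gives $\varepsilon\alpha x=0$. Then $\bar\varepsilon x=0$ and $\varepsilon x=\varepsilon\alpha^\omega x=0$, so $x=0$. Thus $\varphi$ is bijective, and $x\mapsto t'(x,z,z)$ is a permutation for every $z$. Its $(q!-1)$-fold iterate $t''(x,z)$ is its inverse and is a polymorphism. Now
$$p(x,y,z)=t'(t''(x,z),y,z)$$
satisfies $p(x,y,y)=x$ and has second coefficient $\varepsilon\beta$.

(3) If $\nu$ is nilpotent and $\bar\nu x=0$, then $\nu x=x$, so $x=0$. Hence $\bar\nu^\omega=1$, and (2) applies to the coefficients $\bar\nu,\nu$. ∎

Let $N$ be the central subgroup generated by the sets $\gamma(A)$, $\gamma\in I$, and put
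$$B=A/N,\qquad K=\bigcap_{\gamma\in I}\ker\gamma.$$
By Lemma 4.2(1), both $N$ and $K$ are $\Lambda$-invariant. So the polymorphisms act on $B$ and on $K$, and $I$ acts on both as zero.

**Proposition 4.3.** There are $\varepsilon_1,\dots,\varepsilon_s\in\Lambda$, with $s\ge0$, that act as the projections of direct decompositions
$$B=B_1\times\dots\times B_s,\qquad K=K_1\times\dots\times K_s$$
with the following property. For each polymorphism $t$ and each $i$ there is an index $j$ such that $t$ acts on both $B_i$ and $K_i$ by returning its $j$-th argument.

*Proof.* Let $D=B\times K$. Take $\alpha\in\Lambda$ and $\varepsilon=\alpha^\omega$. By Lemma 4.2, $I$ contains $\varepsilon\bar\alpha$ and the nilpotent element $\bar\varepsilon\alpha$. Since
$$\alpha=\varepsilon\alpha+\bar\varepsilon\alpha,\qquad\varepsilon=\varepsilon\alpha+\varepsilon\bar\alpha,$$
we have $\alpha=\varepsilon$ on $D$. For $\beta\in\Lambda$, the elements $\varepsilon\beta\bar\varepsilon$ and $\bar\varepsilon\beta\varepsilon$ have square zero and therefore vanish on $D$. This gives $\varepsilon\beta=\varepsilon\beta\varepsilon=\beta\varepsilon$ on $D$.

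So $\Lambda$ acts on $D$ by commuting idempotents, and each $\alpha$ splits $D$ as $\alpha D\times\bar\alpha D$. Split by all elements of $\Lambda$ in turn and discard the trivial factors. The remaining factors have the form $\varepsilon_iD=B_i\times K_i$ with $\varepsilon_i\in\Lambda$, and every element of $\Lambda$ acts on each of them as $0$ or $1$.

At least one coefficient of $t$ acts on $\varepsilon_iD$ as $1$, because $t(x,\dots,x)=x$. At most one does, by Lemma 4.2(2). ∎

It follows that a map $h$ from $B^m$ to $B$ or $K$ that commutes with all polymorphisms is *factorwise*: the $i$-th component of $h(x)$ depends only on the component of $x$ in $B_i^m$. Indeed, if $x$ and $y$ agree in $B_i^m$, then $t_{\varepsilon_i}(x,y)=y$. So $h(y)=t_{\varepsilon_i}(h(x),h(y))$ has the same $i$-th component as $h(x)$.

For a $\mathfrak C$-map $f$, let $f_0$ be the $\mathfrak C$-map $y\mapsto f(0)\backslash f(y)$.

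**Lemma 4.4.** Let $f:A^m\to A$ be a $\mathfrak C$-map.

1. For $g\in N^m$ and $x\in A^m$ we have $f_0(g)\in N$ and $f(x+g)=f(x)+f_0(g)$.
2. If $f$ vanishes on a coset of $N^m$, then all its values are in $K$.
3. If all values of $f$ are in $K$, then $f$ is induced by a factorwise map $B^m\to K$.

*Proof.* For every $\gamma\in I$ we have
$$f(x+\gamma y-\gamma z)=f(x)+\gamma f(y)-\gamma f(z).\tag{4.1}$$
The words $\gamma y$ generate $N^m$. So adding $g\in N^m$ to $x$ changes $f(x)$ by an element of $N$ that does not depend on $x$. Taking $x=0$ identifies this element as $f_0(g)$, which proves (1). In case (3) the element is $0$, so $f$ factors through $B^m$. For (2), take $x=z$ in the given coset. Then (4.1) reads $0=\gamma f(y)$. ∎

**Notation 4.5.** Let $\Xi$ be the set of indices $i$ with $|B_i|\ge2$ and $|K_i|\ge2$. Let $G$ be the kernel of $A\to\prod_{i\in\Xi}B_i$, and let $b=\prod_{i\in\Xi}|B_i|$ be its index.

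**Theorem 4.6.** The subloop $G$ is central. For every $\mathfrak C$-map $f:A^m\to A$, the map $f_0$ restricts to a homomorphism $G^m\to G$, and
$$f(x+g)=f(x)+f_0(g)\qquad\text{for all }x\in A^m,\ g\in G^m.\tag{4.2}$$

*Proof.* The $\mathfrak C$-map
$$h(x,y)=\big(f(x)+f_0(y)\big)\backslash f(x+y)$$
vanishes on $N^{2m}$ by Lemma 4.4(1). By parts (2) and (3), it is induced by maps $B_i^{2m}\to K_i$. These are constant for $i\notin\Xi$. Hence $h(x,g)=h(x,0)=0$ for $g\in G^m$, which is (4.2).

Applied to $f(x,y)=x+y$, equation (4.2) shows that $G$ is central. Applied to $f_0$, it shows that $f_0$ is additive on $G^m$. By Lemma 4.4(1), $f_0$ induces a map $B^m\to B$. This map is factorwise and fixes $0$, so $f_0(G^m)\subseteq G$. ∎

We now bound the density in terms of the factors in $\Xi$. Define
$$w(M)=\sum_{0\le j<M/2}\binom M{2j}\binom{2j}j4^{-j}.$$
This function is non-decreasing, with $w(4)=4$, $w(8)=50$ and $w(16)>9171$. The integer $2^Mw(M)$ counts the $M$-subsets of an $M\times2$ array that meet some row exactly once, so it is at least $2\binom{2M-2}{M-1}$. Using this and the terms $j\le1$, we obtain
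$$\max\{M,\ 2^{M-2}/\sqrt M\}\le w(M)\le2^M\qquad(M\ge4).\tag{4.3}$$

**Theorem 4.7.** We have
$$\delta(\mathfrak C)\le\prod_{i\in\Xi}\frac1{w(|B_i|^k)}.$$

*Proof.* Put $\ell=n-k$, $M_i=|B_i|^k$ and $L_i=|K_i|^\ell$. Let $\mathcal H$ be the set of maps $A^k\to A^\ell$ whose components are $\mathfrak C$-maps. The numerator of $\delta(\mathfrak C)$ is at most $|\mathcal H|$.

View $B_i^k\times K_i^\ell$ as an array with $M_i$ rows of length $L_i$. A *pattern* is a tuple $X=(X_1,\dots,X_s)$, where $X_i$ is an $M_i$-subset of this array that meets some row exactly once. Let $\widetilde X$ be the set of $(x,u)\in A^k\times K^\ell$ whose image in $B_i^k\times K_i^\ell$ lies in $X_i$ for all $i$. Then
$$|\widetilde X|=|N|^k\prod_iM_i=q^k.$$
By Proposition 4.3, all polymorphisms preserve $\widetilde X$. For $f\in\mathcal H$ they therefore preserve
$$C(f,X)=\{(x,f(x)+u)\mid(x,u)\in\widetilde X\}.$$
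This code has length $n$ and cardinality $q^k$, and it belongs to $\mathfrak C$ by Theorem 3.3.

**Claim 1.** Each code arises from at most $\prod_iL_i^{M_i}$ pairs $(f,X)$.

*Proof of the claim.* Suppose $C(f,X)=C(f',X')$. For each $i$, choose a row that meets $X_i$ exactly once. These rows determine a coset of $N^k$, each element of which extends to exactly one codeword. The fibres of $\widetilde X$ and $\widetilde X'$ over $x$ depend only on $x+N^k$. So there are constants $u,u'\in K^\ell$ with $f+u=f'+u'$ on this coset.

By Lemma 4.4(2), the map $(f+u)\backslash(f'+u')$ takes values in $K^\ell$. Thus $\gamma f=\gamma f'$ for all $\gamma\in I$, and $f\backslash f'$ takes values in $K^\ell$. By Lemma 4.4(3), there are at most $\prod_iL_i^{M_i}$ possibilities for $f'$. The code and $f'$ determine $X'$. ∎

It remains to count patterns. There are $L_i^{M_i}$ choices of $X_i$ that meet every row once. For $i\in\Xi$ and $2j<M_i$, we may also leave $j$ rows empty and take two elements from each of $j$ other rows. Since $\binom{L_i}2\ge L_i^2/4$, this gives at least $L_i^{M_i}w(M_i)$ choices in total. By Claim 1, the denominator of $\delta(\mathfrak C)$ is at least $|\mathcal H|\prod_{i\in\Xi}w(M_i)$. ∎

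We can now state the main result. If an abelian group $G$ acts freely on $A$, we call a subgroup of $G^m$ an *additive code*, and its orbits on $A^m$ its *cosets*.

**Theorem 4.8.** Let $2\le k<n$, and let $\mathfrak C$ be a closed class with $\delta=\delta(\mathfrak C)>0$. There is an abelian group $G$ acting freely on $A$, with $b$ orbits, such that:

1. every systematic code in $\mathfrak C$ of cardinality $q^j$, of any length, is a union of $b^j$ cosets of an additive code;
2. $b^k\le1/\delta$;
3. if $\delta>1/w(2^k)$, and in particular if $\delta>1/4$, then $b=1$. In that case $A$ is an abelian group and every MDS code in $\mathfrak C$ is a coset of an additive code.

*Proof.* Take $G$ and $b$ from Notation 4.5. By Theorem 4.6, the graph of a tuple $f$ of $j$-ary $\mathfrak C$-maps is invariant under the additive code $\{(g,f_0(g))\mid g\in G^j\}$, which has $(q/b)^j$ elements. This proves (1). Theorem 4.7 and (4.3) give (2). If $\Xi\ne\emptyset$, then Theorem 4.7 gives $\delta\le1/w(2^k)$, which proves (3). ∎

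For the class of all codes we have $I=\{0\}$ and $b=q$, and we recover the sparseness of MDS codes from [10].

**Remark 4.9.** For $n=k+1$, the threshold in (3) cannot be lowered by more than a factor $2^{O(k^2)}$. Let $\mathfrak C$ consist of the codes over $\mathbb Z_4$ preserved by $x+2y+2z$. Take a non-empty $C\in\mathfrak C$ of length $n$, and let $Y$ be the affine hull of $C$ modulo $2$, with direction $U$. Then $C$ is a union of some of the $2^n$ cosets of $2U$ lying over $Y$. So there are at most $2^{n(n+1)+2^n}$ such codes.

Among them are the graphs of the $2^{2^k}$ maps
$$x_1+\dots+x_k+2\phi(x\bmod2),\qquad\phi:\mathbb F_2^k\to\{0,1\}.$$
These are semilinear quasigroups, as studied in [13], so $\delta(\mathfrak C)\ge2^{-2^k-n(n+1)}$. A group structure on four symbols makes at most $4\cdot6^k$ of them cosets of additive codes. Hence the conclusion of (3) fails for $k\ge4$.

## 5. The Densest Closed Classes

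We now compare all closed classes over a given alphabet.

**Notation 5.1.** Let $\Delta_q$ be the maximum of $\delta(\mathfrak C)$ over all closed classes on $q$ symbols. The letter $P$ runs over the maximal prime powers dividing $q$, and $R_q=\prod_P\mathbb F_P$.

Let $\mathfrak C$ be closed, with $\delta(\mathfrak C)>0$ and $b=1$. By Theorem 4.6, the unary $\mathfrak C$-maps fixing $0$ form a subring $E$ of $\mathrm{End}(A)$, and the $\mathfrak C$-maps are the maps $a+\sum_j\varphi_jx_j$ with $\varphi_j\in E$. Let $J$ be the Jacobson radical of $E$, and write $E/J=\prod_i\mathrm{Mat}_{h_i}(\mathbb F_{r_i})$. Since $A$ is a faithful $E$-module, every simple $E$-module is a composition factor of $A$. Hence
$$q=\prod_ir_i^{h_im_i}\qquad\text{with all }m_i\ge1.\tag{5.1}$$

**Proposition 5.2.** In this setting, $\delta(\mathfrak C)\le\prod_i\mu(r_i,h_i)$.

*Proof.* Consider the codes $a+YA^k$, where $a\in A^n$ and $Y\in E^{n\times k}$ has a left inverse over $E$. They belong to $\mathfrak C$, have cardinality $q^k$, and include all the MDS codes counted by $\delta(\mathfrak C)$.

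If $YA^k=Y'A^k$ and $LY=1$, then $Y'=Y(LY')$. The matrix $LY'$ is bijective on $A^k$, so one of its powers is its inverse. Each code therefore comes from exactly $q^k|\mathrm{GL}_k(E)|$ pairs $(a,Y)$. It is MDS if and only if all $k\times k$ submatrices of $Y$ are invertible.

Invertibility and left invertibility depend only on the reduction modulo $J$. Over $\mathrm{Mat}_h(\mathbb F_r)$, a uniformly random left invertible matrix generates a uniformly random $kh$-dimensional subspace of $\mathbb F_r^{nh}$. So the proportion of MDS codes in this subfamily is $\prod_i\mu(r_i,h_i)$. ∎

**Lemma 5.3.** In the same setting, suppose that every $P$ occurs among the $r_i$. Then $\mathfrak C=\mathrm{Aff}(R_q)$, up to relabelling the alphabet.

*Proof.* By (5.1), the $r_i$ are exactly the numbers $P$, and $h_i=m_i=1$. The primary components of $A$ are then simple $E$-modules. So $J=0$, and we may identify $A=E=R_q$. Polymorphisms commute with $E$, so $\Lambda\subseteq E$ and every polymorphism is an affine combination over $E$.

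The subring $R$ generated by $\Lambda$ is a product of subfields of the $\mathbb F_P$, since these have distinct characteristics. Every $R$-linear endomorphism of $A$ commutes with all polymorphisms, and so lies in $E$ by Theorem 3.3. This forces $R=E$. By Lemma 4.2(1), $I$ is then an ideal of $E$.

Consequently $N=I$, and $K$ is the complementary ideal. The natural map $K\to B$ is an isomorphism commuting with $\Lambda$, so $|K_i|=|B_i|$ for all $i$. As $\Xi=\emptyset$, we get $K=0$ and $I=E$. Thus all maps $x+\lambda(y-z)$ with $\lambda\in E$ are polymorphisms. The non-empty codes preserved by all polymorphisms are therefore exactly the cosets of submodules. ∎

**Theorem 5.4.** Let $2\le k<n$. For every $q\ge2$ we have
$$\Delta_q\le\max\Big\{\frac14,\ \frac1{1+\sigma(q)}\Big\}.$$
If $\sigma(q)<\big(\binom nk+1\big)^{-2}$, then $\Delta_q=\prod_P\mu(P,1)$, and $\mathrm{Aff}(R_q)$ is the only closed class attaining it, up to relabelling the alphabet.

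*Proof.* If $\delta(\mathfrak C)>1/4$, then $b=1$. By (5.1), each $P$ is divisible by some $r_i$. Propositions 2.5 and 5.2 give
$$\delta(\mathfrak C)\le\prod_P\frac P{P+1}\le\frac1{1+\sigma(q)}.$$

Now put $c=\binom nk$ and suppose $\sigma(q)<(c+1)^{-2}$. A submodule of $R_q^n$ of cardinality $q^k$ is a product of $k$-dimensional subspaces, so
$$\delta(\mathrm{Aff}(R_q))=\prod_P\mu(P,1)\ge1-2c\,\sigma(q)>\frac12.$$
An optimal class therefore has $b=1$. In Proposition 5.2, group the factors according to the $P$ that $r_i$ divides. If $P$ occurs among the $r_i$, its group contributes $\mu(P,1)$. Otherwise, by (5.1), its group contains some $r_i\le\sqrt P$ and contributes at most
$$1-\frac1{\sqrt P+1}<1-\frac c{P-1}\le\mu(P,1),$$
where we used $\sqrt P-1>c$. So in an optimal class every $P$ occurs, and Lemma 5.3 applies. ∎

Together with Proposition 2.5, this settles the asymptotics.

**Corollary 5.5.** Fix $2\le k<n$. Along any sequence of alphabet sizes, $\Delta_q\to1$ if and only if $\sigma(q)\to0$. In that case
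$$1-\Delta_q\sim\binom nk\sigma(q).$$

## 6. Fields and Nearfields

For densities close to $1$ we can dispense with shortening. A second family then appears. It is given by the finite sharply $2$-transitive groups, which are the affine groups of the finite nearfields and have prime power degree; see [5]. Fields and nearfields occur together in a similar way in Urbanik's work on independence in algebras [16] and in the coordinatization of Steiner systems [7], under exact algebraic hypotheses.

**Theorem 6.1.** Let $2\le k<n$, and let $\mathfrak C$ be weakly closed with
$$\delta(\mathfrak C)>1-\frac1{\sqrt q+1}.$$
Then $q$ is a prime power and one of the following holds.

- **(a)** There is a field structure on $A$ for which every systematic code in $\mathfrak C$ is a coset of a linear code.
- **(b)** We have $k=2$, and a sharply $2$-transitive group on $A$, acting on all coordinates simultaneously, preserves every systematic code in $\mathfrak C$.

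If $\mathfrak C$ is closed, then $\mathfrak C=\mathrm{Aff}(\mathbb F_q)$, up to relabelling the alphabet.

*Proof.* If $\mathfrak C$ is closed, then $b=1$, and Propositions 2.5 and 5.2 give $r_i>\sqrt q$ for all $i$. By (5.1) there is a single $r_i$, equal to $q$, and Lemma 5.3 applies.

In general, regard $A$ as an algebra whose operations are the $\mathfrak C$-maps, and put $\rho=\sqrt q+1$. Let $f$ be a uniformly random $k$-ary $\mathfrak C$-map, and let $\eta$ be the probability that it is not a quasigroup operation. Comparing the MDS codes with all graphs of $(n-k)$-tuples of $\mathfrak C$-maps gives $\delta(\mathfrak C)\le1-\eta$. So $\eta<1/\rho<1/2$.

By finiteness, a quasigroup operation remains one on subalgebras, finite powers and quotients. A surjective homomorphism between such algebras has fibres of equal size, because a suitable map $F(\cdot,u_2,\dots,u_k)$ injects any fibre into any other. Evaluation of $k$-ary $\mathfrak C$-maps is a homomorphism, and so:

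**(U)** If $T$ is a quotient of a subalgebra of $A$ and $x^1,\dots,x^j\in T^k$, then $(f(x^1),\dots,f(x^j))$ is uniform on the subalgebra of $T^j$ generated by the $k$ words $(x^1_i,\dots,x^j_i)$.

**Claim 2.** Every subalgebra of $A$ with at least two elements is simple and has more than $\rho$ elements.

*Proof of the claim.* Let $T$ be as in (U), and let $\theta$ be a congruence of $T$ with classes of size $e\ge2$. Choose congruent elements $u\ne v$. The pair $(f(u,u,\dots,u),f(v,u,\dots,u))$ is uniform on the subalgebra generated by $(u,v)$ and $(u,u)$. This subalgebra lies in $\theta$, has first projection $\langle u\rangle$, and contains the diagonal of $\langle u\rangle$. So the two entries agree with probability at least $1/e$, and then $f$ is not a quasigroup operation. Hence $e>\rho$.

Taking $\theta=T\times T$ gives $|T|>\rho$ whenever $|T|\ge2$. A proper non-zero congruence of a subalgebra would thus have more than $\rho$ classes, each of size more than $\rho$. This contradicts $\rho^2>q$. ∎

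**Claim 3.** Let $S=\langle a,a'\rangle$ with $a\ne a'$. Then either $S$ is affine with $h=1$, or $k=2$ and $\mathrm{Aut}(S)$ is sharply $2$-transitive. In both cases, any two distinct elements generate $S$.

*Proof of the claim.* We apply Theorem 3.4. Suppose first that $S=\mathbb F_r^h$ is affine. Then $\mathsf m=x-y+z$ on $S$, and each $\lambda\in\mathrm{Mat}_h(\mathbb F_r)$ is the first coefficient of some term operation $t$. Therefore
$$\mathsf m\big(t(y,z,\dots,z),\,t(z,\dots,z),\,x\big)=x+\lambda(y-z)$$
is a term operation. By (U), the restriction of $f$ to $S$ is uniform among the $k$-ary term operations of $S$. This set is invariant under adding $\lambda(x_1-x_2)$, so the first coefficient of $f$ is a uniformly random matrix. It is singular with probability at least $1/r$. Hence $r>\rho$, and $h=1$. The operations $x+\lambda(y-z)$ generate $S$ from any two distinct elements.

Suppose now that $S$ is functionally complete. Let $c=(a,a',\dots,a')\in S^{k-1}$, so that $c=(a)$ when $k=2$. Let $\Omega$ be the set of $x\in S$ for which the entries of $(x,c)$ generate $S$; it contains $a'$. The group $\Gamma_c$ of automorphisms fixing the entries of $c$ acts freely on $\Omega$. Choose orbit representatives $x_1,\dots,x_j$. By (U) and Lemma 3.5, the values $f(x_i,c)$ are independent and uniform on $S$.

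If $f$ is a quasigroup operation, then $x\mapsto f(x,c)$ is a permutation of $S$ that commutes with $\Gamma_c$. It preserves $S\setminus\Omega$, which is the union of the proper subalgebras containing the entries of $c$. So it permutes the $j$ orbits in $\Omega$. Consequently
$$1-\eta\le\frac{j!}{j^j}\Big(\frac{|\Omega|}{|S|}\Big)^j.$$
This forces $j=1$ and $|S\setminus\Omega|\le\eta q<\rho$. By Claim 2, $S\setminus\Omega\subseteq\{a\}$.

If $a\in\Omega$, then the entries of $c$ generate $S$, so $\Gamma_c$ is trivial and $j=|S|>1$, a contradiction. Hence $\Omega=S\setminus\{a\}$, which requires $k=2$. The stabilizer of $a$ is regular on $S\setminus\{a\}$. Every $x\ne a$ generates $S$ together with $a$, so the argument also applies with $(x,a)$ in place of $(a,a')$. Since $|S|>2$, the claim follows. ∎

Let $S$ be as in Claim 3, and suppose that $z\in A\setminus S$. The subalgebras $\langle z,x\rangle$, $x\in S$, meet pairwise only in $z$. Otherwise two of them would coincide by Claim 3, contain two points of $S$, and so equal $S$. Claim 2 now gives $q>1+\rho(\rho-1)>q$, which is absurd.

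Thus $S=A$. Either all $\mathfrak C$-maps are affine over a field on $A$, or $k=2$ and they commute with a sharply $2$-transitive group. These are (a) and (b). ∎

**Remark 6.2.** The order $q^{-1/2}$ in the hypothesis is optimal. If $q$ is the square of a prime power, the cosets of $\mathbb F_{\sqrt q}$-linear codes form a closed class other than $\mathrm{Aff}(\mathbb F_q)$. Its density is at least $1-\binom nk/(\sqrt q-1)$.

**Remark 6.3.** Case (b) is needed, and it shows that Theorem 4.8 requires shortening. Let $\Gamma$ be sharply $2$-transitive on $q\ge3$ symbols, and let $\mathfrak C$ be the class of $\Gamma$-invariant codes. A member of cardinality $q^2$ consists of the constant words and the orbit of one other word. It is MDS exactly when that word has distinct entries. So for $k=2$,
$$\delta(\mathfrak C)=\frac{q(q-1)\cdots(q-n+1)}{q^n-q}=1-O(1/q).$$

Suppose that some abelian group structure on $A$ makes all MDS codes in $\mathfrak C$ cosets of additive codes. They contain the constant words, so the translations preserve every $\Gamma$-orbit of triples of distinct symbols. The translations therefore lie in $\Gamma$ and form its Frobenius kernel. Hence the stabilizer $\Gamma_0$ acts additively, and its centralizer in $\mathrm{End}(A)$ is a field by Schur's lemma.

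This field contains $0$, $1$, and the maps $y\mapsto f(0,y)$ for the $q-2$ binary quasigroup $\mathfrak C$-maps $f$. So it has $q$ elements, and $\Gamma_0$ is abelian. But the Dickson nearfield of order $p^2$, for an odd prime $p$, gives a non-abelian $\Gamma_0$.

## 7. Discussion and Future Work

We showed that the contrast found in [10] extends to all closed classes. For $2\le k<n$, MDS codes can have density above $1/w(2^k)$ only if they are cosets of additive codes. When $\sigma(q)$ is small, products of fields are the unique optimum.

We have not classified all closed classes whose density tends to $1$, and linearity over a ring with large residue field is not enough. For $R=\mathbb F_r[x,y]/(x,y)^2$ and $n>2k$, the radical of $R^n$ contains at least $r^{3k(2n-3k)}$ submodules of cardinality $|R|^k$. At most $r^{3k(n-k)}$ submodules of $R^n$ of that cardinality are MDS. A full classification would have to decide for which modules $A$ most submodules of $A^n$ of cardinality $q^k$ are direct summands isomorphic to $A^k$.

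Two further problems are to describe the weakly closed classes whose density tends to $1$ more slowly than Theorem 6.1 requires, and to treat cardinalities below the Singleton bound.
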